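\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{result}{Result}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\title{One weight matrix is enough: Jacobian spectra of deep networks with shared weights, at every input and polynomial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of dynamical isometry rests on a formula that expresses the spectrum of a network's input-output Jacobian as a free multiplicative convolution over its layers. It was derived for independent layers, one typical input, and infinite width. We prove a non-asymptotic version that needs none of these conditions. Let the weights be Gaussian or Haar orthogonal, of width $N$, and shared among $L$ layers in any fixed pattern. With probability at least $1-e^{-N}$, the formula, evaluated at the realized activation derivatives, holds simultaneously for every input, every choice of biases and every pointwise nonlinearity. The error in L\'evy distance between the laws of the log singular values is $O((L^4\log N/N)^{1/10})$. For $L^5\log N=o(N)$ and a fixed input, we deduce the explicit laws of ReLU, hard-tanh and tanh networks. This gives dynamical isometry of the bulk spectrum from a single orthogonal matrix, and the finite-time Lyapunov spectrum of a noiseless discrete-time recurrent network. Some limit on depth is necessary, since the formula can fail at $L=4N$. For tanh networks, independent biases as small as $\exp(-N^{1/4-\delta})$ make the formula for volume growth rates valid at every depth.
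\end{abstract}

\section{Introduction}

Whether a deep network can be trained depends strongly on how it transmits gradients at initialization. Scaling the weights correctly controls the average size of a gradient \cite{glorot}. Saxe, McClelland and Ganguli \cite{saxe} asked for more, namely that the singular values of the input-output Jacobian $J$ concentrate near one. They called this property dynamical isometry.

Pennington, Schoenholz and Ganguli \cite{psg17} made it computable for nonlinear networks. Treating the weights $W_l$ and the diagonal matrices $D_l$ of activation derivatives as freely independent, they obtained
\begin{equation}\label{eq:psg}
S_{JJ^T}=\prod_{l=1}^L S_{W_lW_l^T}\,S_{D_l^2},
\end{equation}
where $S$ is the S-transform. They concluded that orthogonal sigmoidal networks can be dynamically isometric, while ReLU networks and Gaussian networks cannot. They identified the large-depth limits in \cite{psg18}.

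The freeness assumption has since been justified by Pastur \cite{pastur} and Yang \cite{yang} for Gaussian weights, and by Collins and Hayase \cite{ch} for orthogonal weights. Yang's theorem allows a Gaussian matrix to be reused. These theorems fix the depth and the input before the width grows. Depth growing with width is understood for gradient norms of ReLU networks \cite{hn} and for spectra of linear networks \cite{hp,hj}, by arguments that use a fresh matrix in each layer. With a single matrix, the spectrum at large depth is the Lyapunov spectrum of a recurrent network. It has been studied numerically \cite{ewa} and by mean-field calculations \cite{clark,wd}. Wang and Dai \cite{wd} note that their calculation assumes both a decoupling of the $D_l$ from the weights and control of small singular values.

This leaves three questions. Does \eqref{eq:psg} survive weight sharing when the depth grows with the width? Does it hold at all inputs, including those chosen after seeing the weights? And how much independent randomness per layer suffices at unlimited depth? We answer the first two affirmatively up to depth about $N^{1/4}$, and show that weight sharing can break the formula at depth $4N$. For the third, we show that for tanh a stretched-exponentially small amount suffices.

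\section{Theoretical Results}

We first fix the model and recall the prediction. We then state the main result and its consequences. All proofs are in the supplemental material.

\subsection{Problem setup}

A network of width $N$ and depth $L$, and its Jacobian, are given by
\[
x_l=\phi(h_l),\qquad h_l=W_lx_{l-1}+b_l,\qquad
J=\frac{\partial x_L}{\partial x_0}=D_LW_L\cdots D_1W_1 .
\]
We call $D_l=\operatorname{diag}\phi'(h_l)$ the \emph{gates}. The singular values of $J$ are $s_1\ge\dots\ge s_N$.

Let $V_1,V_2,\dots$ be independent random $N\times N$ matrices, each invariant in law under left and right multiplication by orthogonal matrices. We set $W_l=V_{\pi(l)}$ for an arbitrary deterministic \emph{sharing pattern} $\pi$. An injective $\pi$ gives the feed-forward networks of \cite{psg17}, and a constant $\pi$ gives a recurrent network. The main examples are \emph{Gaussian} weights, with i.i.d.\ $\mathcal N(0,\sigma_w^2/N)$ entries, and \emph{orthogonal} weights, equal to $\sigma_w$ times a Haar orthogonal matrix, with $\sigma_w>0$.

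Write $\rho_X$ for the empirical eigenvalue law of $X$. Singular values can range over exponentially many scales, so we compare spectra logarithmically. For laws $\rho,\mu$ on $[0,\infty)$, let $d(\rho,\mu)$ be the infimum of the $\theta>0$ such that
\begin{equation}\label{eq:levy}
\rho[x,\infty)\le\mu[e^{-\theta}x,\infty)+\theta,\qquad
\rho[0,x]\le\mu[0,e^{\theta}x]+\theta\qquad\text{for all }x>0 .
\end{equation}
This is the L\'evy distance between the laws of the logarithms. It is at most the Kolmogorov distance $d_K$, and it also controls the mass at zero.

\subsection{Review of signal propagation and free probability}

Let $g$ be a standard Gaussian. For biases of variance $\sigma_b^2$, mean-field theory \cite{poole} predicts that the entries of $h_l$ are Gaussian with variance $q_l$, where
\[
q_1=\sigma_w^2\|x_0\|^2/N+\sigma_b^2,\qquad
q_{l+1}=\mathcal V(q_l),\qquad
\mathcal V(q)=\sigma_w^2\,\E\phi(\sqrt q\,g)^2+\sigma_b^2 .
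\]
We write $q^*$ for a fixed point of $\mathcal V$, and $\nu_q$ for the law of $\phi'(\sqrt q\,g)^2$.

For $\mu$ compactly supported in $(0,\infty)$ and $0<u<1$, let $\kappa_\mu(u)$ be the $\kappa>0$ that solves $\int\frac{\kappa y}{1+\kappa y}\,d\mu(y)=u$. The S-transform and its logarithmic integral are
\[
S_\mu(-u)=\frac{1-u}{u}\,\kappa_\mu(u),\qquad
\Lambda_\mu(u)=-\int_0^u\log S_\mu(-w)\,dw .
\]
Under free multiplicative convolution $\boxtimes$, the function $S$ is multiplicative, so $\Lambda$ is additive. Formula \eqref{eq:psg} predicts that $\rho_{JJ^T}$ is close to
\[
\mu_J=\big(\rho_{D_1^2}\boxtimes\rho_{W_1W_1^T}\big)\boxtimes\cdots\boxtimes
\big(\rho_{D_L^2}\boxtimes\rho_{W_LW_L^T}\big).
\]

\subsection{The product formula at every input}

\begin{result}\label{res:main}
There is an absolute constant $C$ such that, for all $N\ge2$, $L\ge1$ and every sharing pattern, the following holds with probability at least $1-e^{-N}$. Simultaneously for all real diagonal matrices $D_1,\dots,D_L$, the product $J=D_LW_L\cdots D_1W_1$ satisfies
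\[
d(\rho_{JJ^T},\mu_J)\le C\Big(\frac{L^4\log N}{N}\Big)^{1/10}.
\]
\end{result}

The gates may be singular, arbitrarily ill-conditioned, and arbitrary functions of the weights. One event therefore covers every input, every pointwise nonlinearity, and every choice of biases, including trained biases. The logarithms are not divided by $L$. Thus even quantiles that are exponentially small in $L$ are located up to a factor $1+o(1)$ and a shift of $o(N)$ in the index.

The proof counts singular values of $J$ by the signature of a block matrix that is affine in the weights. The key estimate is that, after each layer is rescaled by a value of its S-transform, this count is stable under perturbations of order $1/L$. The count can then be smoothed, compared with its infinite-width value, and concentrated strongly enough for a union bound over all gates.

Block linearization of products is standard, and is used for this problem in \cite{wd}. Regularized least-norm solutions of the tangent dynamics appear in Clark's calculation \cite{clark}. Our stability estimate uses the Kalman recursion \cite{kalman}. Our comparison of widths adapts the interpolations of Guerra and Toninelli \cite{gt} and Parraud \cite{parraud}.

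The depth cannot be unrestricted, even for deterministic gates. The next example reflects the slow decay known in open chaotic systems \cite{ss}.

\begin{example}\label{ex}
Let all layers share one Haar orthogonal matrix, let every gate equal $\operatorname{diag}(0,1,\dots,1)$, and let $L=4N$. There is $c>0$ such that $d(\rho_{JJ^T},\mu_J)\ge c$ with probability tending to one.
\end{example}

\subsection{ReLU, hard-tanh and tanh networks}

At a fixed input, the laws of the gates can be identified. Let $\mu_W$ be $\delta_{\sigma_w^2}$ for orthogonal weights, and the square Marchenko--Pastur law of mean $\sigma_w^2$ for Gaussian weights.

\begin{result}\label{res:typ}
Let $\phi$ be ReLU, hard-tanh or tanh, and let the weights be Gaussian or orthogonal. Let the biases be taken from independent $\mathcal N(0,\sigma_b^2I)$ vectors, independent of the weights, with $\sigma_b\ge0$. Weights and biases may each be shared in any fixed pattern. Let $x_0\ne0$ be deterministic. The numbers $\sigma_w$, $\sigma_b$ and $\|x_0\|^2/N$ may vary with $N$ but must stay bounded. If $L^5\log N=o(N)$, then
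\[
d\big(\rho_{JJ^T},\ \mu_W^{\boxtimes L}\boxtimes\nu_{q_1}\boxtimes\cdots\boxtimes\nu_{q_L}\big)\to0
\quad\text{in probability.}
\]
\end{result}

Suppose that $q_1=q^*$, with $L$ in this range. For ReLU and hard-tanh, $\nu_{q^*}$ is Bernoulli with some parameter $p$. We recover the laws of \cite{psg17}, whose S-transforms are
\[
\sigma_w^{-2L}(z+p)^{-L}\quad\text{(Gaussian)},\qquad
\sigma_w^{-2L}\Big(\frac{z+1}{z+p}\Big)^{L}\quad\text{(orthogonal)}.
\]
For orthogonal hard-tanh networks with $\sigma_w^2p=1$, $p=1-a/L$ and $L\to\infty$, the second tends to $e^{-az/(1+z)}$. This is the Bernoulli limit of \cite{psg18}, with mean $1$ and variance $a$. Taking $a$ small, a single orthogonal matrix gives dynamical isometry of the bulk spectrum.

For tanh with fixed $\sigma_w>1$, $\sigma_b=0$ and one shared matrix, the network is the noiseless recurrence $x_l=\tanh(Wx_{l-1})$. The free multiplicative law of large numbers \cite{kargin,hm} says that the image of $\mu^{\boxtimes L}$ under $y\mapsto y^{1/L}$ tends to the law of $1/S_\mu(-U)$, when $\mu\{0\}=0$ and $U$ is uniform on $(0,1)$. Hence, for $q_1=q^*>0$ and $L\to\infty$ in the range above, the empirical law of the exponents $L^{-1}\log s_i$ tends to the law of
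\[
-\tfrac12\log\big[S_{\mu_W}(-U)\,S_{\nu_{q^*}}(-U)\big].
\]

\subsection{Networks of unlimited depth}

Result \ref{res:main} handles blocks of polynomially many layers. Joining such blocks takes very little noise.

\begin{result}\label{res:all}
Fix $\sigma_w>0$, $0<\delta<1/4$ and $0<u<1$. Let $\phi=\tanh$, let the weights be Gaussian or orthogonal, and let $x_0\in[-1,1]^N$ be deterministic. Let the biases be $\mathcal N(0,\sigma_b^2I)$, independent across layers and of the weights, with $\exp(-N^{1/4-\delta})\le\sigma_b\le1$. There are $C$ and $\varepsilon_N\to0$, depending only on $\sigma_w,\delta,u$, such that for every $L\ge1$ and every sharing pattern,
\[
\E\,\Big|\frac1{NL}\sum_{i\le uN}\log s_i^2-\frac1L\Lambda_{\mu_J}(u)\Big|\le\varepsilon_N+\frac CL .
\]
\end{result}

In particular, $L$ may tend to infinity before $N$ does. Joining products through a noisy factor is a known technique \cite{atnip}, as are small-ball bounds for volumes \cite{hp}. Here the noise enters only through the gates, and each junction costs $O(N\log(e/\sigma_b))$ in log-volume.

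\section{Discussion}

At depths with $L^4\log N=o(N)$, the product formula is a property of the weights alone. It needs neither independent layers nor any decoupling of the gates from the weights. An input can affect the bulk spectrum only through the empirical law of the gates in each layer. Where those laws follow mean-field theory, the conclusions of \cite{psg17} about the bulk carry over to shared weights.

Several questions remain. We have not found the optimal depth in Result \ref{res:main}; it lies between about $N^{1/4}$ and $4N$. Our statements do not control the extreme singular values. Result \ref{res:all} uses the realized gates, and we do not identify their law beyond the depths of Result \ref{res:typ}. Finally, skip connections, and hence the continuous-time models of \cite{clark,wd}, would need a different stability estimate.

\newpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}
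\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}

We use three known facts.

\begin{itemize}
\item[(A)] Independent Haar matrices on $O(k)$ are asymptotically free, in probability, from each other and from any bounded deterministic family with a limiting joint law \cite{cs}. The same holds on $SO(k)$, since the two can be coupled to differ by rank at most one.

\item[(B)] Give $SO(k)$, $k\ge3$, the bi-invariant metric in which the $X_{ab}=E_{ab}-E_{ba}$, $a<b$, are orthonormal. Any product of such groups has Ricci curvature at least $ck$. The following then hold for a $K$-Lipschitz function \cite{bgl}. It exceeds its Haar mean by $t$ with probability at most $e^{-ckt^2/K^2}$. Its variance under Haar measure, or under any heat kernel, is at most $CK^2/k$. The heat semigroup at time $t$ reduces its Lipschitz constant to at most $Ke^{-ckt}$.

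\item[(C)] For compactly supported laws on $[0,\infty)$, we have $d_K(\mu\boxtimes\nu,\mu'\boxtimes\nu')\le d_K(\mu,\mu')+d_K(\nu,\nu')$. On laws with uniformly bounded supports, $\boxtimes$ is weakly continuous \cite{bv}.
\end{itemize}

Let $\mathsf h(w)=-w\log w-(1-w)\log(1-w)$. The next lemma is a form of the known link between S-transforms and determinants \cite{kargin}.

\begin{lemma}\label{lem:var}
Let $\mu$ be compactly supported in $(0,\infty)$. Then $\Lambda_\mu$ is concave, and
\begin{equation}\label{eq:var}
\int\log(1+\kappa y)\,d\mu(y)=\max_{0\le w\le1}\big[\mathsf h(w)+w\log\kappa+\Lambda_\mu(w)\big].
\end{equation}
The maximum is attained where $\kappa_\mu(w)=\kappa$.
\end{lemma}

\begin{proof}
Put $p=\kappa y/(1+\kappa y)$ and $w=\int p\,d\mu$. Then $dw/d\log\kappa=\int p(1-p)\,d\mu\le w(1-w)$. So $\log S_\mu(-w)=\log\kappa_\mu(w)-\log\frac{w}{1-w}$ is nondecreasing, which gives concavity.

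The $w$-derivative of the bracket is $\log\kappa-\log\kappa_\mu(w)$, which locates the maximum. Both sides of \eqref{eq:var} have derivative in $\log\kappa$ equal to this maximizer, and both vanish as $\kappa\to0$.
\end{proof}

\section{Proof of Result \ref{res:main}}

\subsection{Reductions and linearization}

In law, $V_j=O_jR_jO_j'$ with independent factors, where $R_j$ is diagonal and $O_j,O_j'$ are Haar orthogonal. Treating $R_j$ as a gate gives a product of depth $2L$ with Haar weights and the same $\mu_J$. Absorbing a diagonal reflection into the gate on its left makes each weight Haar on $SO(N)$. We may also assume that the gates are invertible, by (C) and lower semicontinuity of $d$ under weak convergence. From now on $\mu_J=\rho_{D_1^2}\boxtimes\cdots\boxtimes\rho_{D_L^2}$.

For a large absolute constant $C_0$, set
\[
\theta=C_0(L^4\log N/N)^{1/10},\qquad r=\theta^4/L .
\]
Since $d\le1$, we may assume $\theta\le1/20$. Then $N$ is large, $L\le N^{1/4}$ and $\theta\ge N^{-1/10}$. In this section, the constants $c,C$ are absolute and do not depend on $C_0$.

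For $v=(v_0,\dots,v_L)\in(\R^N)^{L+1}$ and $1\le l\le L$, define
\[
(Bv)_l=\alpha_lv_l-\beta_lW_lv_{l-1},\qquad
\alpha_l=(I+D_l^2)^{-1/2},\qquad \beta_l=D_l\alpha_l .
\]
The entries of $\alpha_l$ and $\beta_l$ lie in $[-1,1]$. The space $\mathcal O=\ker B$ consists of the orbits $v_l=D_lW_lv_{l-1}$, and on it $v_L=Jv_0$. For $\kappa\in[\theta,1/\theta]$, define
\[
Q^\pm(v)=\pm(\|v_0\|^2-\kappa\|v_L\|^2),\qquad
\bar Q(v)=\|v_0\|^2+\kappa\|v_L\|^2,\qquad
H^\pm=\begin{pmatrix}Q^\pm&B^T\\B&0\end{pmatrix}.
\]
We identify quadratic forms with symmetric matrices, and omit the sign when it plays no role.

Let $n(X)$ be the number of nonpositive eigenvalues of $X$. This is the largest dimension of a subspace on which $X\le0$. Then
\[
n(Q^+|_{\mathcal O})=\#\{i:\kappa s_i^2\ge1\},\qquad
n(Q^-|_{\mathcal O})=\#\{i:\kappa s_i^2\le1\}.
\]
Restricting $H$ to $\mathcal O\oplus\R^{NL}$ gives $n(H)\ge NL+n(Q|_{\mathcal O})$. A Schur complement gives $n(H-r)=NL+n(Q-r+B^TB/r)$.

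Fix a smooth $f_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $f=f_0^2$, so that $f'^2\le Cf$. The smoothed count $F=N^{-1}\Tr f(H/r)-L$ satisfies
\begin{equation}\label{eq:sandwich}
n(Q|_{\mathcal O})\le NF\le n(Q-r+B^TB/r).
\end{equation}
For $m=2^jN$, let $F_m$ be the same quantity at width $m$. Here each diagonal matrix is repeated $m/N$ times, the weights are Haar on $SO(m)$ with the same pattern, and $r,\kappa$ are unchanged.

\subsection{Stability of the count}

Define $\Sigma_0=I$ and
\[
\hat\Sigma_l=\Sigma_l(I+r\Sigma_l)^{-1},\qquad
\Sigma_l=D_l\big(W_l\hat\Sigma_{l-1}W_l^T+r\big)D_l+r,
\]
and set
\[
N\Gamma=\sum_{l=0}^{L-1}\log\det(I+r\Sigma_l)+\log\det\big(I+(\kappa+r)\Sigma_L\big)-\log\det(I+\kappa JJ^T).
\]
The next lemma is deterministic and holds at every width.

\begin{lemma}\label{lem:shadow}
$n(Q-r+B^TB/r)\le n\big((Q-3\theta\bar Q)|_{\mathcal O}\big)+2N\Gamma/\theta^2$.
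\end{lemma}

\begin{proof}
The form $\bar Q$ is positive definite on $\mathcal O$. Write $v=v^o+v^\perp$, where $v^o\in\mathcal O$ and $v^\perp$ is $\bar Q$-orthogonal to $\mathcal O$. Consider the positive definite forms
\[
P(v)=\|v_0\|^2+\|Bv\|^2/r,\quad
A(v)=\bar Q(v^o)+\|Bv\|^2/r,\quad
\mathcal E(v)=\bar Q(v^\perp)+r\|v\|^2 .
\]

We first compute two determinants. The vector $v^\perp$ is a linear function of $Bv$. So the change of coordinates $(v_0,Bv)\mapsto(v_0^o,Bv)$ has determinant one, and
\[
\det A/\det P=\det(I+\kappa J^TJ).
\]
Next, $(A+\mathcal E)(v)=P(v)+\kappa\|v_L\|^2+r\|v\|^2$. The centered Gaussian with precision $P$ is the Markov chain
\[
v_0\sim\mathcal N(0,I),\qquad v_l=D_lW_lv_{l-1}+\mathcal N\big(0,r(I+D_l^2)\big).
\]
Weighting $\mathcal N(0,\Sigma)$ by $e^{-r\|\cdot\|^2/2}$ gives $\det(I+r\Sigma)^{-1/2}$ times $\mathcal N(0,\Sigma(I+r\Sigma)^{-1})$. Applying this layer by layer gives
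\[
\det(A+\mathcal E)/\det P=\det\big(I+(\kappa+r)\Sigma_L\big)\prod_{l<L}\det(I+r\Sigma_l).
\]
Hence $\log\det(I+A^{-1}\mathcal E)=N\Gamma$. It follows that $\mathcal E\le\theta^2A$ on a subspace $\mathcal U$ of codimension at most $N\Gamma/\log(1+\theta^2)\le2N\Gamma/\theta^2$.

Since $|Q|\le\bar Q$, we have $Q(v)\ge Q(v^o)-\theta\bar Q(v^o)-(1+1/\theta)\bar Q(v^\perp)$. For $v\in\mathcal U$, therefore,
\begin{align*}
Q(v)-r\|v\|^2+\|Bv\|^2/r
&\ge (Q-\theta\bar Q)(v^o)-\tfrac2\theta\mathcal E(v)+\|Bv\|^2/r\\
&\ge (Q-3\theta\bar Q)(v^o)+(1-2\theta)\|Bv\|^2/r .
\end{align*}
Take a subspace on which the left side is nonpositive, and intersect it with $\mathcal U$. On the intersection, $v\mapsto v^o$ is injective: $v^o=0$ forces $Bv=0$, and then $v=v^o=0$. The form $Q-3\theta\bar Q$ is nonpositive on the image. Comparing dimensions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:free}
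Let $u\in[\theta,1-\theta]$ and $\kappa=u/(1-u)$. Suppose that the gates are deterministic and that $S_{\rho_{D_l^2}}(-u)=1$ for every $l$. Then
\[
\limsup_{m\to\infty}\E F_m^+\le\mu_J[e^{-7\theta}/\kappa,\infty)+8\theta,\qquad
\limsup_{m\to\infty}\E F_m^-\le\mu_J[0,e^{7\theta}/\kappa]+8\theta .
\]
\end{lemma}

\begin{proof}
Work at width $m$. All matrices below are bounded uniformly in $m$, so limits in probability are also limits in mean.

Put $G_l=W_l\cdots W_1$ and $\tilde D_l=G_l^TD_lG_l$. For $l\ne l'$, the word $G_lG_{l'}^{-1}$ has nonzero total degree in the $V_j$, whatever the pattern, so its normalized trace tends to zero. An alternating product of centered polynomials in the $\tilde D_l$ is thus an alternating product of centered diagonal matrices and centered words. By (A), the $\tilde D_l$ are asymptotically free.

Since $J=G_L\tilde D_L\cdots\tilde D_1$, we get $\rho_{JJ^T}\to\mu_J$. Also, $G_{l-1}^T\hat\Sigma_{l-1}G_{l-1}$ is built from $\tilde D_1,\dots,\tilde D_{l-1}$ by products and continuous functional calculus. So $W_l\hat\Sigma_{l-1}W_l^T$ is asymptotically free from $D_l$.

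Write $\ell(\Sigma)=m^{-1}\log\det(I+\kappa\Sigma)$ and $\Lambda_l=\Lambda_{\rho_{D_l^2}}$. The function $\Lambda_l$ is concave and $\Lambda_l'(u)=0$, so it is maximal at $u$. By \eqref{eq:var} and additivity of $\Lambda$, the matrix $\Sigma=W_l\hat\Sigma_{l-1}W_l^T+r$ satisfies
\[
\ell(D_l\Sigma D_l)\le\ell(\Sigma)+\Lambda_l(u)+o(1).
\]
For every $\Sigma\ge0$ we also have $\ell(\Sigma+r)\le\ell(\Sigma)+\kappa r$, and
\[
\tfrac1m\log\det(I+r\Sigma)+\ell(\hat\Sigma)=\tfrac1m\log\det\big(I+(\kappa+r)\Sigma\big)\le\ell(\Sigma)+r/\kappa .
\]
Together these give
\begin{equation}\label{eq:step}
\tfrac1m\log\det(I+r\Sigma_{l-1})+\ell(\Sigma_l)\le\ell(\Sigma_{l-1})+\Lambda_l(u)+r/\kappa+2\kappa r+o(1).
\end{equation}

On the other hand, $S_{\mu_J}(-u)=1$, so for $\mu_J$ the maximum in \eqref{eq:var} is attained at $u$. Since $\mathsf h(u)+u\log\kappa=\log(1+\kappa)=\ell(\Sigma_0)$, we get
\[
\ell(JJ^T)=\ell(\Sigma_0)+\sum_{l}\Lambda_l(u)+o(1).
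\]
Sum \eqref{eq:step} over $l$ and subtract this identity. The terms $\Lambda_l(u)$ cancel, leaving
\[
\Gamma\le(L+1)r/\kappa+2L\kappa r+o(1)\le4\theta^3+o(1).
\]
Now apply \eqref{eq:sandwich} and Lemma \ref{lem:shadow}, and use $\frac{1+3\theta}{1-3\theta}\le e^{7\theta}$.
\end{proof}

\subsection{From infinite to finite width}

\begin{lemma}\label{lem:double}
For deterministic gates and every $m=2^jN$, we have $|\E F_m-\E F_N|\le C\theta$.
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:double}
|\E F_{2m}-\E F_m|\le C\log m\,\Big(\frac{L}{r^2m}+\frac{L^3}{r^4m^2}\Big).
\end{equation}
Indeed, the sum over dyadic $m\ge N$ is at most $C\log N\,(L^3\theta^{-8}N^{-1}+L^7\theta^{-16}N^{-2})\le C\theta$.

\emph{Interpolation.} Put $k=2m$, and let $p\le L$ be the number of distinct weights. Let $\mathcal G=SO(k)^p$, with subgroup $\mathcal G_0=(SO(m)\times SO(m))^p$. On $\mathcal G_0$ the matrix $H$ is a direct sum, so the Haar mean of $F_k$ over $\mathcal G_0$ is $\E F_m$.

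Let $\partial_{j,ab}$ denote differentiation along $V_j\mapsto e^{\tau X_{ab}}V_j$, and let $\Delta=\sum_j\sum_{a<b}\partial_{j,ab}^2$. Let $\omega_t$ be the heat flow on $\mathcal G$ started from Haar measure on $\mathcal G_0$. Put $\Theta=\operatorname{diag}(I_m,-I_m)$, with diagonal entries $\Theta_a$. The law $\omega_t$ is invariant under left multiplication by $\mathcal G_0$. So the terms of $\Delta$ with $\Theta_a=\Theta_b$ integrate to zero, and for smooth $\psi$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\omega_t(\psi)=-\omega_t\Big(\sum_j\sum_{a<b}\Theta_a\Theta_b\,\partial_{j,ab}^2\psi\Big).
\end{equation}
For any $k\times k$ matrix $Y$, direct expansion gives
\begin{equation}\label{eq:casimir}
\sum_{a<b}\Theta_a\Theta_bX_{ab}YX_{ab}=\Theta Y^T\Theta-\Tr(\Theta Y)\,\Theta .
\end{equation}

\emph{Second derivatives.} Take $\psi=k^{-1}\Tr e^{i\xi H}$. Duhamel's formula gives
\[
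k\,\partial^2\psi=i\xi\Tr\big(\partial^2H\,e^{i\xi H}\big)
-\xi^2\int_0^1\Tr\big(\partial H\,e^{i\tau\xi H}\,\partial H\,e^{i(1-\tau)\xi H}\big)\,d\tau .
\]
The part of $H$ that depends on the weights is $U\mathbf WU'$ plus its transpose. Here $\mathbf W=\bigoplus_lW_l$, and $U,U'$ are fixed contractions whose blocks are $0$, $I$ or $-\beta_l$. Let $\Pi_j$ project onto the layers that use $V_j$. Then $\partial_{j,ab}$ replaces $\mathbf W$ by $(\Pi_j\otimes X_{ab})\mathbf W$.

By \eqref{eq:casimir} with $Y=I$, the first Duhamel term contributes at most $2|\xi|L$ to \eqref{eq:flow}.

The trace in the second term is a sum of four expressions $\pm\Tr\big((\Pi_j\otimes X_{ab})M(\Pi_j\otimes X_{ab})M'\big)$. Each of $M,M'$ is one of the two exponentials, multiplied on each side by $U$, $\mathbf WU'$ or a transpose of these. They are contractions with $L\times L$ blocks, and do not depend on $j,a,b$. By \eqref{eq:casimir}, the weighted sum of one such expression over $j,a,b$ is, up to sign,
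\begin{equation}\label{eq:two}
\sum_{l,l':\,\pi(l)=\pi(l')}\Big[\Tr\big(\Theta M_{ll'}^T\Theta M'_{l'l}\big)-\Tr(\Theta M_{ll'})\Tr(\Theta M'_{l'l})\Big].
\end{equation}
The first part of \eqref{eq:two} has modulus at most $\|M\|_{\HS}\|M'\|_{\HS}\le Lk$.

For the second part, conjugate all weights by the matrix that swaps the two halves of $\R^k$. This preserves $\omega_t$. The swap commutes with the gates and changes the sign of $\Theta$. Hence $\Tr(\Theta M_{ll'})$ has mean zero.

As a function on $\mathcal G$, the matrix $M$ is $C(1+|\xi|)\sqrt L$-Lipschitz in Hilbert--Schmidt norm. So $\Tr(\Theta M_{ll'})$ is $C(1+|\xi|)\sqrt{Lk}$-Lipschitz. Apply (B) to the heat kernel given its starting point, and then to the starting point in $\mathcal G_0$. This bounds the variance by $C(1+\xi^2)L$. The same holds for $M'$. By Cauchy--Schwarz, the second part of \eqref{eq:two} has mean modulus at most $C(1+\xi^2)L^3$. Altogether,
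\[
\Big|\frac d{dt}\omega_t(\psi)\Big|\le C\big[(|\xi|+\xi^2)L+(\xi^2+\xi^4)L^3/k\big].
\]

\emph{Integration.} Write $f'(x)=\int\varphi(\zeta)e^{i\zeta x}d\zeta$ with $\varphi$ a Schwartz function. Then
\[
f(x/r)=1+\int\varphi(\zeta)\,\frac{e^{i\zeta x/r}-1}{i\zeta}\,d\zeta,
\qquad\text{so}\qquad
\Big|\frac d{dt}\omega_t(F_k)\Big|\le C\Big(\frac L{r^2}+\frac{L^3}{r^4k}\Big).
\]
The Lipschitz constant of $F_k$ and the diameter of $\mathcal G$ are at most $k^C$. By (B), at time $t=C'(\log k)/k$ the mean $\omega_t(F_k)$ is within $1/k$ of $\E F_k$. Integrating up to this time proves \eqref{eq:double}.
\end{proof}

\subsection{Uniformity over the gates}

Regard $F$ as a function of the weights and of free parameters: the $2NL$ entries of the $\alpha_l,\beta_l$ in $[-1,1]$, the number $\kappa\in[\theta,1/\theta]$, and the sign. The mean $\E F$ is taken with the parameters held fixed.

\begin{lemma}\label{lem:unif}
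If $C_0$ is large enough, then with probability at least $1-e^{-N}$ we have $\sqrt F\le\sqrt{\E F}+3\theta$ for all values of the parameters.
\end{lemma}

\begin{proof}
The zero block of $H$ gives $n(H)\ge NL$ for all parameters. So $NF\ge\sum_{\lambda>0}f(\lambda/r)\ge0$, where $\lambda$ runs over the eigenvalues of $H$. Since $f'^2\le Cf$, it follows that $\|f'(H/r)\|_{\HS}^2\le CNF$. Along a unit tangent vector, $\|\partial H\|_{\HS}^2\le CL$. Hence
\[
|\nabla F|^2\le\frac{CL}{Nr^2}\,F ,
\]
and $\sqrt F$ is $C\sqrt{L/(Nr^2)}$-Lipschitz. By (B), for fixed parameters,
\[
\mathbb P\big(\sqrt F>\sqrt{\E F}+\theta\big)\le\exp\big(-cN^2r^2\theta^2/L\big)=\exp\big(-cC_0^{10}NL\log N\big).
\]
By Weyl's inequality, moving every continuous parameter by at most $N^{-3}$ changes $F$ and $\E F$ by at most $CLN^{-3}/r\le\theta^2$. A grid of this mesh has at most $\exp(CNL\log N)$ points. A union bound finishes the proof.
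\end{proof}

\begin{proof}[Proof of Result \ref{res:main}]
Work on the event of Lemma \ref{lem:unif}, and take any invertible gates. The function $u(x)=\int\frac y{x+y}\,d\mu_J(y)$ decreases from $1$ to $0$. Define $x_-<x_+$ by $u(x_-)=1-\theta$ and $u(x_+)=\theta$.

Let $x\in[x_-,x_+]$ and $u=u(x)$. Multiply each gate by a positive scalar so that $S_{\rho_{D_l^2}}(-u)=1$. This dilates $\rho_{JJ^T}$ and $\mu_J$ by a common factor. The dilation sends $x=1/\kappa_{\mu_J}(u)$ to $1/\kappa$, where $\kappa=u/(1-u)$.

For the resulting parameters, Lemmas \ref{lem:free} and \ref{lem:double} bound $\E F^\pm$, and in particular give $\E F^\pm\le C$. Lemma \ref{lem:unif} then gives $F^\pm\le\E F^\pm+C\theta$. By \eqref{eq:sandwich}, in the original scale,
\[
\rho_{JJ^T}[x,\infty)\le\mu_J[e^{-7\theta}x,\infty)+C\theta,\qquad
\rho_{JJ^T}[0,x]\le\mu_J[0,e^{7\theta}x]+C\theta .
\]

Finally, $\mu_J[x_+/2,\infty)\le3\theta$ and $\mu_J[0,2x_-]\le3\theta$, while $e^{7\theta}\le2$. For $x>x_+$, the first inequality therefore follows from the case $x=x_+$, and the second from $\mu_J[0,x]\ge1-3\theta$, after enlarging $C$. The case $x<x_-$ is symmetric. So \eqref{eq:levy} holds with $C\theta$ in place of $\theta$.
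\end{proof}

\section{Proof of Example \ref{ex}}

Let $v$ be a complex unit eigenvector of $W$, with first coordinate $v^{(1)}$, and put $e_t=W^tv-(DW)^tv$. Then
\[
e_{t+1}=DWe_t+(I-D)W^{t+1}v,
\]
and the two terms are orthogonal. Hence $\|e_L\|^2\le L|v^{(1)}|^2$, and $\|Jv\|\ge1-2\sqrt N|v^{(1)}|$.

By conjugation invariance, the first coordinate vector is uniform on the sphere when written in a real Schur basis of $W$. Almost surely, at most two eigenvalues are real. So the empirical law of $N|v^{(1)}|^2$ over an orthonormal eigenbasis tends in probability to the standard exponential law. Summing over this basis,
\[
\frac1N\Tr JJ^T\ge\int_0^{1/4}(1-2\sqrt y)^2e^{-y}\,dy-o(1)\ge\frac{e^{-1/4}}{24}-o(1).
\]
The constant on the right exceeds $0.03$. The mean of $\mu_J$ is $(1-1/N)^{4N}\le e^{-4}<0.02$. Both laws are supported in $[0,1]$, so their distance is bounded below. \qed

\section{Proof of Result \ref{res:typ}}

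Put $\epsilon=\sqrt{L\log N/N}$. All estimates below hold with probability tending to one.

We reveal the weights sequentially, as in \cite{bolt}. For each $j$, apply Gram--Schmidt to the successive inputs of $V_j$. If an input lies in the span of the earlier ones, add any new orthonormal vector determined by the past. For Gaussian weights, the images of these vectors are independent $\mathcal N(0,\sigma_w^2I/N)$ vectors. For orthogonal weights, they form $\sigma_w$ times a Haar frame. We write this frame as $Z_j(Z_j^TZ_j)^{-1/2}$ with $Z_j$ standard Gaussian, and note that $Z_j^TZ_j/N=I+O(\epsilon)$. In both cases the images are independent across $j$ and independent of the biases. So there is a standard Gaussian $N\times2L$ matrix $Z$ with
\[
h_l=Za_l,\qquad
\hat q_l:=\|a_l\|^2=(1+O(\epsilon))\big(\sigma_w^2\|x_{l-1}\|^2/N+\sigma_b^2\big),
\]
where the vectors $a_l$ may depend on $Z$.

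Uniformly over unit vectors $a$, the empirical law of the entries of $Za$ is within $C\epsilon$ of $\mathcal N(0,1)$, both in $d_K$ and in quadratic Wasserstein distance. For $d_K$, this is the Vapnik--Chervonenkis inequality for half-spaces. For fixed $a$, the Wasserstein distance has mean $O(\sqrt{\log N/N})$ \cite{bl} and is an $N^{-1/2}$-Lipschitz function of $Za$. Gaussian concentration, a $1/N$-net of the sphere and the bound $\|Z\|\le2\sqrt N$ make this uniform in $a$.

The function $\phi$ is $1$-Lipschitz. Also $\E\phi(\sqrt q\,g)^2\ge cq$, for all $q$ in the ReLU case and for bounded $q$ in the other two cases, where $\hat q_l$ is bounded. The Wasserstein estimate therefore gives
\[
\hat q_{l+1}=(1+O(\epsilon))\,\mathcal V(\hat q_l).
\]
For all three nonlinearities, $\mathcal V(q)$ is nondecreasing and $\mathcal V(q)/q$ is nonincreasing. So $\log\mathcal V$ is $1$-Lipschitz in $\log q$, and $|\log(\hat q_l/q_l)|\le CL\epsilon$. The sets $\{\phi'^2>y\}$ are intervals, so
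\[
d_K(\rho_{D_l^2},\nu_{q_l})\le CL\epsilon .
\]

For Gaussian weights, $d_K(\E\rho_{WW^T},\mu_W)\le CN^{-1/2}$ \cite{gotze}. Changing one column of $W$ moves $\rho_{WW^T}$ by $O(1/N)$ in $d_K$. McDiarmid's inequality on a grid of quantiles then gives $d_K(\rho_{W_lW_l^T},\mu_W)\le N^{-1/4}$ for all $l$. For orthogonal weights this distance is zero.

By (C), $\mu_J$ is within $CL^2\epsilon+LN^{-1/4}=o(1)$ of the stated law in $d_K$. Result \ref{res:main} completes the proof. \qed

\section{Proof of Result \ref{res:all}}

Constants may now depend on $\sigma_w,\delta,u$. Put $k=\lfloor uN\rfloor$ and
\[
\Phi(A)=\frac1N\sum_{i\le k}\log s_i(A)=\frac1N\log\|\wedge^kA\| .
\]
Let $J_{[a,c]}$ be the product over layers $a,\dots,c$. An empty product equals $I$.

\begin{lemma}\label{lem:glue}
For $a\le l<c$, the quantity $\Phi(J_{[l+1,c]})+\Phi(J_{[a,l]})-\Phi(J_{[a,c]})$ is nonnegative and has mean at most $C\log(e/\sigma_b)$.
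\end{lemma}

\begin{proof}
Nonnegativity is submultiplicativity of the norm. Write
\[
J_{[a,c]}=A\,D_{l+1}W_{l+1}D_l\,A',\qquad A=J_{[l+2,c]},\qquad A'=W_lJ_{[a,l-1]} .
\]
Let the columns of $Y$ be the top $k$ right singular vectors of $A$. Let those of $Y'$ be the top $k$ left singular vectors of $A'$. Put $P=\det(Y^TD_{l+1}W_{l+1}D_lY')$. Then
\[
\Phi(J_{[a,c]})\ge\Phi(A)+\Phi(A')+N^{-1}\log|P| .
\]
Also $\Phi(J_{[l+1,c]})\le\Phi(A)+\log_+\|W_{l+1}\|$ and $\Phi(J_{[a,l]})\le\Phi(A')$. So it suffices to show that $\E\log(1/|P|)\le CN\log(e/\sigma_b)$.

\emph{A large coefficient.} By Cauchy--Binet, for fixed $Y,Y'$ the determinant $P$ is a multi-affine polynomial in the $2N$ entries of the two gates. Its coefficients are $\det Y_S\,\det(W_{l+1})_{S,S'}\,\det Y'_{S'}$, with $|S|=|S'|=k$. Since $\sum_S(\det Y_S)^2=1$, and likewise for $Y'$, some coefficient has modulus at least $2^{-N}\mathfrak m$. Here $\mathfrak m$ is the smallest modulus of a $k\times k$ minor of $W_{l+1}$.

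The modulus of a Gaussian minor has the law of $(\sigma_w/\sqrt N)^k\prod_{j\le k}\chi_j$, with independent chi variables. Since $\E\chi_j^{-1/2}\le Cj^{-1/4}$ and $N^k/k!\le e^N$, its moment of order $-1/2$ is at most $C^N$. The same bound holds for orthogonal weights. Indeed, a Haar frame is $Z(Z^TZ)^{-1/2}$, where $Z$ is $N\times k$ Gaussian with variance $1/N$. The frame is independent of $Z^TZ$, and $\E\det(Z^TZ)^{-1/4}\ge1$ by Jensen's inequality. Summing over at most $4^N$ minors gives $\E\mathfrak m^{-1/2}\le C^N$, so $\E\log(1/\mathfrak m)\le CN$.

\emph{Anti-concentration.} Let $\zeta=\phi'(\bar h+\sigma_bg)$ for a fixed number $\bar h$. The density of $\bar h+\sigma_bg$ at $h$ is at most $\sigma_b^{-1}e^{-(h-\bar h)^2/2}$. The substitution $t=\tanh h$ gives, for every real $y$,
\[
\E|\zeta-y|^{-1/4}\le\frac{Ce^{2|\bar h|}}{\sigma_b}\int_{-1}^1|1-t^2-y|^{-1/4}\,dt\le\frac{C'e^{2|\bar h|}}{\sigma_b}.
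\]
Since $|\zeta|\le1$, separating the cases $|\alpha|\ge2|\beta|$ and $|\alpha|<2|\beta|$ gives
\begin{equation}\label{eq:one}
\E|\alpha+\beta\zeta|^{-1/4}\le Ce^{2|\bar h|}\sigma_b^{-1}\max(|\alpha|,|\beta|)^{-1/4}.
\end{equation}

\emph{Change of measure.} Condition on the weights and on $h_1,\dots,h_{l-1}$. Let $\bar h_l,\bar h_{l+1},\bar h_{l+2}$ be the continuation of the network with zero biases, adding a layer if necessary. Define a reference law under which $h_j\sim\mathcal N(\bar h_j,\sigma_b^2I)$ independently for $j=l,l+1,l+2$, and later layers evolve as usual. Since $\phi$ is $1$-Lipschitz, the relative entropy of the true law with respect to the reference law is
\[
\sum_{j=l+1}^{l+2}\frac{\E\|W_j(\phi(h_{j-1})-\phi(\bar h_{j-1}))\|^2}{2\sigma_b^2}
\le CN(1+\|W_{l+1}\|^2)(1+\|W_{l+2}\|^2).
\]
Under the reference law, the $2N$ gate entries are independent of each other and of $Y,Y'$. Apply \eqref{eq:one} to one variable at a time, always keeping the part of the polynomial that contains the large coefficient. This gives
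\[
\log\E_{\rm ref}|P|^{-1/4}\le CN\log(e/\sigma_b)+2\|\bar h_l\|_1+2\|\bar h_{l+1}\|_1+\tfrac14\log(2^N/\mathfrak m).
\]
Here $\|\bar h_j\|_1\le N\|W_j\|$. By the entropy inequality, the conditional mean of $\frac14\log(1/|P|)$ is at most the sum of the last two bounds. All moments of $\|W_j\|$ are bounded uniformly in $N$, so averaging over the weights finishes the proof.
\end{proof}

\begin{proof}[Proof of Result \ref{res:all}]
Let $T=\lfloor N^{1/4-\delta/2}\rfloor$. Consider a block of $T'\le T$ consecutive layers, with product $J'$ and prediction $\mu=\mu_{J'}$. Let $\gamma$ and $\tilde\gamma$ be the decreasing quantile functions of $\log y$ under $\rho_{J'J'^T}$ and $\mu$.

Both functions are at most $2\sum_l\log_+\|W_l\|$, where the sum runs over the block. Both have integral $2N^{-1}\log|\det J'|$ over $(0,1)$. For $\tilde\gamma$ this follows from additivity of $\Lambda_\mu(1)$, which equals $\int\log y\,d\mu$ by \eqref{eq:var} with $\kappa\to\infty$. By monotonicity, both are bounded in modulus on $(0,u]$ by
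\[
M=C\sum_l\Big(\log_+\|W_l\|+\tfrac1N\big|\log|\det W_l|\big|+\tfrac1N|\log\det D_l|\Big).
\]
Using $|\log\phi'(h)|\le2|h|$ and the chi representation of Gaussian determinants, we get $\E M^2\le CT'^2$.

By Result \ref{res:main}, with probability at least $1-e^{-N}$ the distance $d(\rho_{J'J'^T},\mu)$ is less than some deterministic $\theta_N\to0$. In that case $\gamma(w)\le\tilde\gamma(w-\theta_N)+\theta_N$ for $w>\theta_N$, and symmetrically. On the complementary event we use the bound $M$. Therefore
\[
\E\Big|2\Phi(J')-\int_0^u\tilde\gamma\Big|\le o(1)\,T' .
\]

Next, Lemma \ref{lem:var} and a direct computation give, respectively,
\begin{align*}
\inf_{\kappa>0}\Big[\int\log(1+\kappa y)\,d\mu-u\log\kappa\Big]&=\mathsf h(u)+\Lambda_\mu(u),\\
\inf_{\kappa>0}\Big[\int\log_+(\kappa y)\,d\mu-u\log\kappa\Big]&=\int_0^u\tilde\gamma .
\end{align*}
Both $\log(1+y)-\log_+y$ and $\mathsf h(u)$ lie in $[0,\log2]$, so $|\int_0^u\tilde\gamma-\Lambda_\mu(u)|\le\log2$. Hence
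\[
\E\,|2\Phi(J')-\Lambda_{\mu_{J'}}(u)|\le\log2+o(1)\,T' .
\]

Split the network into $\lceil L/T\rceil$ such blocks. Use additivity of $\Lambda$, and apply Lemma \ref{lem:glue} at each of the at most $L/T$ junctions. This gives
\[
\E\,|2\Phi(J)-\Lambda_{\mu_J}(u)|\le C+o(1)\,L+C\,\frac LT\log(e/\sigma_b).
\]
Since $\log(e/\sigma_b)/T\to0$, dividing by $L$ proves the result.
\end{proof}

\end{document}
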